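# How Many Fixed Projections Does It Take to See a Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu and Verma showed that if $X\in\mathbb R^D$ has low eccentricity, then a random linear projection of $X$ agrees with a Gaussian scale-mixture on every ball. We determine how far this theorem can be derandomized. Given any $N$ nonzero projections and any tolerances $0<\epsilon_j\le c$ with $\sum_j\epsilon_j^2\le cD$, we construct an isotropic $X$ of eccentricity at most 2 such that, for every $j$, the $j$th projection is $\epsilon_j$-far from all scale-mixtures. A converse for random lists shows that the square-sum condition is sharp. It follows that, for large $D$, the shortest list containing an $\epsilon$-accurate projection of every low-eccentricity distribution has length of order $D/\epsilon^2$.

## 1 Introduction

Let $X\in\mathbb R^D$ have mean zero and finite second moments. For a $d\times D$ matrix $\Theta$, write $F_\Theta$ for the law of $\Theta X/\sqrt D$. Write $\overline F$ for the mixture of the laws $N(0,\sigma^2I_d)$ in which $\sigma$ is distributed as $\|X\|/\sqrt D$. Put
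$$\operatorname{disc}(\Theta,X)=\sup_{\text{open balls }B}|F_\Theta(B)-\overline F(B)|,\qquad \operatorname{ecc}_\alpha(X)=\lambda_{max}/\sigma_\alpha^2 .$$
Here $\lambda_{max}$ is the top eigenvalue of $\mathbb E XX^T$, and $\sigma_\alpha$ is the largest $\sigma$ with $\mathbb P[\|X\|<\sigma\sqrt D]\le\alpha$.

Dasgupta, Hsu and Verma (2006) proved that a standard Gaussian $\Theta$ is likely to have discrepancy $O(\epsilon)$ once $D$ exceeds $\operatorname{ecc}_\epsilon(X)\,d^2/\epsilon^4$, up to logarithmic factors. They proposed this as a randomized reduction from general data to data resembling a scale-mixture.

Their $X$ is fixed before $\Theta$ is drawn. We reverse the order: a list $\Theta_1,\dots,\Theta_N$ is announced, and $X$ is chosen afterwards. Our main result, Theorem 6, gives an absolute constant $c>0$ with the following property. For every list and all $0<\epsilon_j\le c$ with
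$$\sum_{j=1}^N\epsilon_j^2\le cD, \tag{1}$$
there is an $X$ with covariance $I_D$ and $\mathbb P[\|X\|^2<D/2]\le e^{-D}$ such that
$$\operatorname{disc}(\Theta_j,X)>\epsilon_j\quad\text{for every } j. \tag{2}$$
Nothing is assumed about the list, and all $d$, $D$ and $N$ are allowed. For nonzero matrices, (2) remains true when $\overline F$ is replaced by any distribution symmetric about the origin.

Theorem 8 is the converse. For a Gaussian list, and tolerances that are not too small, no $X$ of low eccentricity satisfies (2) once $\sum_j\epsilon_j^2\ge CD$.

### Implications

The first concerns projection pursuit. An analyst who fixes $cD/\epsilon^2$ views in advance may find every one of them skewed by $\epsilon$, although almost all views of the same data are close to $\overline F$. With $CD/\epsilon^2$ suitably chosen views, this cannot happen.

The second concerns the reduction. Suppose it must succeed with probability greater than $1-\delta$ on every low-eccentricity input. By Corollary 9, the number of random bits needed to select the projection is
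$$\log_2D+2\log_2(1/\epsilon)+\log_2(1/\delta)\pm O(1). \tag{3}$$
This count involves neither the target dimension $d$ nor the eccentricity bound $\kappa\ge2$.

The matching upper bounds use non-explicit lists, and we prove them for $D\ge\widetilde\Omega(\kappa d/\epsilon^4)$. Up to logarithms, this contains the range of the original theorem, with $d$ in place of $d^2$. We do not claim that (1) is sharp outside this range.

### Previous work

The study of typical projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). Meckes (2012) found the critical target dimension for the bounded-Lipschitz distance. Dümbgen and Del Conte-Zerial (2013) characterized when a scale-mixture limit occurs, and Reeves (2017) gave Wasserstein and entropy bounds. For $d=1$, rates are due to Bobkov, Chistyakov and Götze (2018) and, in the log-concave case, to Klartag (2026). These theorems and their counterexamples all fix the distribution first. We know of no earlier lower bound for arbitrary lists beyond elementary ones of order $D$.

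The closest precedents come from other areas. De Leeuw, Kahane and Katznelson (1977) showed that every square-summable sequence is dominated by the Fourier coefficients of a continuous function. Nazarov (1997) treated more general systems by Bang's plank method. We borrow the former's plan of repairing a shrinking set of exceptions. Both arguments rely on a Bessel inequality, which an arbitrary list of directions does not supply. Formula (3) parallels the seed-length bound for extractors of Radhakrishnan and Ta-Shma (2000).

Among our tools, Lemma 2 is a variant of radial isotropic position (Barthe, 1998; Forster, 2002). Lemma 4 is a finite version of Nikishin's (1970) factorization argument. The converse uses the smoothing and concentration step of Dasgupta, Hsu and Verma, and the dimension-free bound on Gaussian shells of balls noted by Klivans, O'Donnell and Servedio (2008).

## 2 Examples

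Throughout, $\zeta$ equals $2$ with probability $1/3$ and $-1$ otherwise. It has mean zero and variance 2.

### 2.1 The coordinate axes

Let the coordinates of $X$ be independent copies of $\zeta/\sqrt2$. Then $X$ is isotropic, $\|X\|^2\ge D/2$, and all $D$ coordinate projections are skewed by a constant. Theorem 6 says that this budget can be divided, in the square-sum sense, among any number of arbitrary directions.

### 2.2 Mass near the origin

Pick a unit vector $v$ orthogonal to none of the listed directions. Let $X=\zeta v$ with probability $1/2$, and otherwise draw $X$ from a symmetric law that makes the total covariance $I_D$. Every listed projection is then skewed by a constant, however long the list is. But the eccentricity is at least of order $D$. The lower bound on $\|X\|$ in our theorem excludes this trick.

### 2.3 Directions on a circle

For isotropic $X$, the statistic $\mathbb E\sin\langle\theta,X\rangle$ is odd and 1-Lipschitz in $\theta$. Among $m$ equally spaced directions on a great circle, one therefore has a statistic of size at most $\pi/m$. So a list of length $O(1/\epsilon)$ defeats any single smooth measure of skewness of this kind. Our construction uses different statistics for different directions.

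## 3 Proof

### 3.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $Y$ is a standard Gaussian vector in $\mathbb R^D$. Constants $c,C,c_1,\dots$ are positive and absolute.

For a finite signed measure $\tau$ on $\mathbb R^D$ and a vector $\xi$, define the *skew function*
$$\operatorname{sk}_\xi\tau(t)=\tau\{x:\langle\xi,x\rangle>t\}-\tau\{x:\langle\xi,x\rangle<-t\},\qquad t\in\mathbb R .$$
It is linear in $\tau$, and it changes sign when $\tau$ is reflected through the origin. Its supremum norm is unchanged when $\xi$ is multiplied by a positive number.

Call the law of $Z$ *admissible* if
$$\mathbb EZ=0,\qquad \mathbb EZZ^T\preceq4I,\qquad \mathbb P\big[\|Z-z\|<\sqrt D/100\big]\le e^{-D}\ \text{ for all } z. \tag{4}$$
Let $\mathcal K$ be the set of finite combinations $\sum c_i\rho_i$ of admissible laws with $\sum|c_i|\le1$.

The last condition in (4) survives the addition of independent noise. It holds whenever some orthogonal projection $P$ satisfies
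$$\operatorname{rank}P\ge D/2,\qquad \|PZ-PY\|\le\sqrt D/100\ \text{ a.s.} \tag{5}$$
Indeed, the event in (4) then forces $\|P(Y-z)\|^2<D/2500$. This has probability at most
$$e^D\,\mathbb Ee^{-2500\|P(Y-z)\|^2}\le e^D\,5001^{-D/4}\le e^{-D}.$$

### 3.2 Overview

We build a signed measure in stages and convert it to a probability measure at the end.

1. A linear map spreads out the directions still to be treated. The exceptions lie in a small subspace and are handled by adding atoms.
2. A perturbation of $Y$ skews a constant fraction of the spread-out directions, in a prescribed band of frequencies.
3. A factorization lemma raises this fraction almost to one. It also shows that no later addition can greatly exceed the skew already obtained in many directions.
4. Later stages work at higher frequencies and are filtered. By the previous point, they undo very little of the earlier work.

### 3.3 Frequency bands and filters

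Fix a real, even Schwartz function $\psi$ with $\int|\psi|=1$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. Put $\Psi(z)=\int_0^z\psi$, and define the seminorm
$$[\tau]_\xi=\|\psi*\operatorname{sk}_\xi\tau\|_\infty .$$
The convolution takes the value $2\int\Psi(\langle\xi,x\rangle)\,d\tau$ at zero. Hence
$$2\left|\int\Psi(\langle\xi,x\rangle)\,d\tau\right|\le[\tau]_\xi\le\|\operatorname{sk}_\xi\tau\|_\infty\le|\tau|(\mathbb R^D). \tag{6}$$
In particular, $[\rho]_\xi\le1$ for $\rho\in\mathcal K$.

For a $D\times D$ matrix $M$, let $\gamma_M$ be the law of $M^TY$. Let $H_M=(\delta_0-\gamma_M)/2$, where $\delta_0$ is the unit mass at the origin.

**Lemma 1** *There is an absolute constant $q\ge4$ such that the following hold for all $\tau$, $M$ and $\xi$.*

*(a) $[\gamma_M*\tau]_\xi\le[\tau]_\xi$ and $[H_M*\tau]_\xi\le\|M\xi\|^2[\tau]_\xi$.*

*(b) If $\|M\xi\|=1$, then $[\gamma_M*\tau]_\xi$ and $[H_M*\tau]_\xi$ are both at least $[\tau]_\xi/q$.*

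*Proof.* Let $g=\psi*\operatorname{sk}_\xi\tau$ and $s=\|M\xi\|$. Because $\gamma_M$ is symmetric, convolving $\tau$ with it convolves $g$ with $N(0,s^2)$. This cannot increase $\|g\|_\infty$, and it changes $g$ by at most $s^2\|g''\|_\infty/2$. Bernstein's inequality for bounded functions with spectrum in $[-2,2]$ gives $\|g''\|_\infty\le4\|g\|_\infty$. This proves (a).

If $s=1$, the two operations act on $g$ by the Fourier multipliers $e^{-\omega^2/2}$ and $(1-e^{-\omega^2/2})/2$. Neither vanishes on $\{1\le|\omega|\le2\}$. On that set, their reciprocals agree with the Fourier transforms of two fixed Schwartz functions. Take $q\ge4$ to bound the $L^1$ norms of these functions. ∎

### 3.4 Skewing a constant fraction of the directions

**Lemma 2** *Take finitely many nonzero $x_j\in\mathbb R^D$ and numbers $a_j>0$, and let $W=\sum a_j^2$. There are a symmetric matrix $0\prec Q\preceq I$ and a subspace $E$ such that $\operatorname{rank}(I-Q)\le W$, $\dim E\le W$, and the unit vectors $u_j=Qx_j/\|Qx_j\|$ satisfy*
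$$\sum_{j:\,x_j\notin E}a_j^2u_ju_j^T\preceq2I .$$

*Proof.* Choose $\eta>0$ so small that every linearly independent subfamily of the $x_j$ has least singular value greater than $\sqrt{D\eta}$. Maximize
$$\log\det\Sigma-\sum_ja_j^2\log(x_j^T\Sigma x_j+\eta)$$
over $0\prec\Sigma\preceq I$. A maximizer exists because the objective tends to $-\infty$ as $\det\Sigma\to0$. Let $\Gamma$ be the gradient at the maximizer, and put $Q=\Sigma^{1/2}$.

Every direction $-vv^T$ is feasible, so $\Gamma\succeq0$. The direction $I-\Sigma$ is feasible, so $\operatorname{tr}\Gamma(I-\Sigma)\le0$. Hence $\Gamma$ vanishes on the $Q$-invariant subspace $U=\operatorname{range}(I-\Sigma)=\operatorname{range}(I-Q)$. It follows that
$$R:=\sum_j\frac{a_j^2\,(Qx_j)(Qx_j)^T}{\|Qx_j\|^2+\eta}=I-Q\Gamma Q$$
satisfies $0\preceq R\preceq I$ and is the identity on $U$. Thus $\dim U\le\operatorname{tr}R\le W$.

Let $E$ be the span of the $x_j$ with $\|Qx_j\|^2<\eta$. The sum in the statement is then at most $2R$. Since $Q$ is the identity on $U^\perp$, each spanning vector lies within $\sqrt\eta$ of $U$. Suppose more than $\dim U$ of them were independent. Then some combination of them with a unit coefficient vector would be orthogonal to $U$, and so would have norm at most $\sqrt{D\eta}$. This contradicts the choice of $\eta$, so $\dim E\le\dim U$. ∎

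The next lemma produces the skew. Its proof is in the appendix.

**Lemma 3** *Let $T\ge1$. Take finitely many unit vectors $u_j$ and numbers $a_j>0$ with $\sum a_j^2u_ju_j^T\preceq2I$. There is a function $V$ of $Y$ with*
$$\mathbb EV=0,\qquad\mathbb EVV^T\preceq I,\qquad\|V\|\le\sqrt D/100\ \text{ a.s.},$$
*such that the indices satisfying*
$$\big|\mathbb E\Psi(T\langle u_j,Y+V\rangle)\big|\ge c_1a_j/T^2$$
*carry at least a quarter of $\sum a_j^2$.*

### 3.5 A substitute for Bessel's inequality

For weights $w_j$, write $w(S)=\sum_{j\in S}w_j$.

**Lemma 4** *Let $p_j$, $j\in J$, be finitely many seminorms on signed measures, each bounded and not identically zero on $\mathcal K$. Let $w_j>0$. There are numbers $e_j>0$ with the following properties.*

*(a) For all $\rho\in\mathcal K$ and $t>0$,*
$$w\{j:p_j(\rho)\ge te_j\}\le12\,w(J)/t .$$

*(b) Let $b>0$, and let $\mathcal L$ be a linear map with $p_j(\mathcal L\rho)\ge b\,p_j(\rho)$ for all $j$ and $\rho$. For every $\tau$ and every $\alpha>0$, some $\rho\in\mathcal K$ satisfies*
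$$w\{j:p_j(\tau+\mathcal L\rho)<\alpha be_j\}\le\alpha\,w(J).$$

*Proof.* Consider finite families of elements $\rho_i\in\mathcal K$ with coefficients $c_i\ge0$, $\sum c_i\le1$. To each family attach the numbers $e_j=\max_ic_ip_j(\rho_i)$. The quantity $\sum w_j\log e_j$ is bounded above, and it is finite for some family. Fix a family that comes within $\frac12\min_jw_j$ of its supremum.

For (a), we may assume that $t\ge12$ and that the set $S$ in question is nonempty. Add $\rho$ to the family with coefficient $3/t$, and multiply the old coefficients by $1-3/t$. Then $\log e_j$ rises by at least 1 on $S$, and falls by at most $6/t$ elsewhere. Therefore $w(S)-6w(J)/t\le w(S)/2$, which is (a).

For (b), take $\rho=\sum t_ic_i\rho_i$ with independent $t_i$ uniform on $[-1,1]$. Fix $j$ and an index $i$ attaining $e_j$, and condition on the other coefficients. Any two values of $t_i$ for which $p_j(\tau+\mathcal L\rho)<\alpha be_j$ differ by less than $2\alpha$. So this event has probability at most $\alpha$. Summing with weights $w_j$ shows that some choice of $\rho$ works. ∎

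### 3.6 Skewing all the directions

Put $\Lambda=q^{20}$. Let $k_0$ be a sufficiently large absolute integer, and set $c=\Lambda^{-9k_0}$. Fix nonzero $\theta_1,\dots,\theta_N\in\mathbb R^D$ and tolerances $0<\epsilon_j\le c$ satisfying (1). We use the weights $w_j=\epsilon_j^2$.

The stages are numbered $k=k_0,k_0+1,\dots$. Stage $k$ receives an invertible matrix $A_{k-1}$, a signed measure $\tau_{k-1}$, and a set $S_k$ of pending indices such that
$$w(S_k)\le\Lambda^{-9k}D,\qquad \epsilon_j\le\Lambda^{-3k}\quad(j\in S_k). \tag{7}$$
Initially the matrix is $I$, the measure is zero, and all indices are pending. Each stage has five steps.

**Step 1: rescale.** Apply Lemma 2 to $x_j=A_{k-1}\theta_j$ and $a_j=\Lambda^{4k}\epsilon_j$, for $j\in S_k$. Here $\sum a_j^2\le\Lambda^{-k}D$. With the resulting $Q$ and $E$, define
$$A_k=QA_{k-1},\quad M_k=\Lambda^{-k/2}A_k,\quad E_k=A_{k-1}^{-1}E,\quad J_k=\{j\in S_k:\theta_j\notin E_k\}.$$
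The matrix $A_k$ is an invertible contraction. Both $\dim E_k$ and $\operatorname{rank}(I-A_k)$ are at most $\sum_{l\ge k_0}\Lambda^{-l}D\le D/2$.

Put $\xi_{kj}=\theta_j/\|M_k\theta_j\|$, and write $[\cdot]_{kj}$ for the seminorm at $\xi_{kj}$. Since $\|A_kx\|\le\|A_lx\|$ for $l<k$,
$$\|M_k\xi_{lj}\|^2\le1/\Lambda\qquad(l<k). \tag{8}$$

**Step 2: measure the available skew.** Take any nonempty $J\subseteq J_k$. Apply Lemma 3 to the vectors $u_j=A_k\theta_j/\|A_k\theta_j\|$, $j\in J$, with $T=\Lambda^{k/2}$. The law $\rho$ of $Z=A_k^T(Y+V)$ is admissible, by (5) with $P$ the projection onto $\ker(I-A_k)$. Also $\langle\xi_{kj},Z\rangle=T\langle u_j,Y+V\rangle$. By (6),
$$[\rho]_{kj}\ge2c_1\Lambda^{3k}\epsilon_j\quad\text{on a subset of $J$ of weight at least } w(J)/4. \tag{9}$$
Taking $J$ to be a singleton shows that none of the seminorms $[\cdot]_{kj}$, $j\in J_k$, vanishes on $\mathcal K$. Let $e_{kj}$ be the numbers that Lemma 4 assigns to them.

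Now take $J=\{j\in J_k:e_{kj}<8\Lambda^{2k}\epsilon_j\}$. Comparing (9) with Lemma 4(a), at $t=c_1\Lambda^k/4$, gives
$$w(J)\le\frac{192}{c_1\Lambda^k}\,w(J_k)\le\Lambda^{-10}w(J_k). \tag{10}$$

**Step 3: prepare atoms for $E_k$.** Choose $v_k\in E_k$ with $\|v_k\|\le1$ and the following property. For every $j\le N$ with $\theta_j\in E_k$, the numbers $|\langle\theta_j,v_k\rangle|$ and $2|\langle\theta_j,v_k\rangle|$ are nonzero, and differ from $|\langle\theta_j,v_l\rangle|$ and $2|\langle\theta_j,v_l\rangle|$ for all $l<k$. This only requires avoiding finitely many hyperplanes of $E_k$.

Let $\rho_k'$ be the law of $P_{E_k^\perp}Y+\zeta v_k$, with $\zeta$ independent of $Y$. It is admissible by (5). The indices in $S_k\setminus J_k$ are now *retired* for good.

**Step 4: update the measure.** Let $H_k$ be the $20k$-fold convolution power of $H_{M_k}$. Set
$$\tau_k=\tau_{k-1}+2^{-k}H_k*(\rho'_k+\gamma_{M_k}*\rho_k),$$
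where $\rho_k\in\mathcal K$ is chosen as follows. (If $J_k$ is empty, take $\rho_k=0$.)

By Lemma 1(b), the map $\mathcal L\rho=2^{-k}H_k*\gamma_{M_k}*\rho$ meets the hypothesis of Lemma 4(b) with $b=2^{-k}\Lambda^{-k}/q$. Apply that lemma with $\tau=\tau_{k-1}+2^{-k}H_k*\rho_k'$ and $\alpha=\Lambda^{-10}$. Since $k_0$ is large, $\alpha b\ge\Lambda^{-2k}$. Together with (10), this gives
$$[\tau_k]_{kj}\ \ge\ m_{kj}:=\Lambda^{-2k}e_{kj}\ \ge\ 8\epsilon_j \tag{11}$$
for all $j\in J_k$ outside a set of weight at most $2\Lambda^{-10}w(J_k)$. Each $j\in J_k$ satisfying (11) receives a *certificate* from stage $k$.

**Step 5: check the earlier certificates.** If $j$ holds a certificate from a stage $l<k$, revoke it when
$$\max\{[\rho_k]_{lj},[\rho'_k]_{lj}\}>\tfrac12\Lambda^{20k}m_{lj}. \tag{12}$$
If it is not revoked, then Lemma 1(a) and (8) give
$$[\tau_k-\tau_{k-1}]_{lj}\le2^{-k}m_{lj}. \tag{13}$$
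Let $S_{k+1}$ consist of the indices of $J_k$ that received no certificate, and the indices whose certificates were just revoked.

**Claim 5** *The set $S_{k+1}$ satisfies (7) with $k+1$ in place of $k$.*

*Proof.* The right side of (12) is at least $\Lambda^{18k}e_{lj}$. Apply Lemma 4(a) for each earlier stage to both $\rho_k$ and $\rho_k'$. The revoked indices have total weight at most
$$24\Lambda^{-18k}\sum_{l<k}w(J_l)\le\Lambda^{-18k}D .$$
Hence
$$w(S_{k+1})\le(2\Lambda^{-10-9k}+\Lambda^{-18k})D\le\Lambda^{-9(k+1)}D .$$

If $j\in J_k$, then Lemma 2 forces $a_j^2\le2$, so $\epsilon_j\le\sqrt2\Lambda^{-4k}$. If the certificate of $j$ was revoked, then $8\epsilon_j\le m_{lj}\le2\Lambda^{-20k}$, because the left side of (12) is at most 1. In both cases $\epsilon_j\le\Lambda^{-3(k+1)}$. ∎

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $\theta_1,\dots,\theta_N\in\mathbb R^D$ be nonzero, and let $0<\epsilon_j\le c$ satisfy $\sum\epsilon_j^2\le cD$. Then there is a random vector $X$ with*
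$$\mathbb EX=0,\qquad\mathbb EXX^T=I,\qquad\mathbb P[\|X\|^2<D/2]\le e^{-D},$$
*such that, for every $j$,*
$$\sup_t\big|\mathbb P[\langle\theta_j,X\rangle>t]-\mathbb P[\langle\theta_j,X\rangle<-t]\big|\ge4\epsilon_j .$$
*Consequently, if $\theta_j$ is a row of $\Theta_j$, then $\sup_{\text{balls }B}|F_{\Theta_j}(B)-F(B)|\ge2\epsilon_j$ for every distribution $F$ symmetric about the origin.*

*Proof.* By (7), the pending set is eventually empty. Stop there, and let $\tau$ be the resulting measure. Every index is now retired or holds a certificate. We first show that
$$\|\operatorname{sk}_{\theta_j}\tau\|_\infty\ge4\epsilon_j\quad\text{for all } j. \tag{14}$$

Suppose $j$ holds a certificate from stage $l$. By (11) and (13), $[\tau]_{lj}\ge m_{lj}/2\ge4\epsilon_j$. Then (14) follows from (6).

Suppose instead that $j$ was retired at stage $k$. Expand each convolution power in $\tau$. Every term other than the terms $2^{-21l}\rho_l'$ contains a nondegenerate Gaussian factor, so its marginal along $\theta_j$ has no atoms. The marginal of $\rho_l'$ has atoms only if $\theta_j\in E_l$. By Step 3, the marginal of $\tau$ therefore has mass $2^{-21k}/3$ at $t=2\langle\theta_j,v_k\rangle$, and none at $-t$. The skew function has a jump of this size at $t$. Its supremum norm is thus at least $2^{-21k}/6\ge4\Lambda^{-3k}\ge4\epsilon_j$. This proves (14).

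It remains to turn $\tau$ into a probability measure. By construction, $\tau$ is a finite sum $\sum_ic_i\operatorname{law}(Z_i)$ with
$$p:=\sum_i|c_i|\le2^{2-k_0}\le10^{-5}.$$
Each $Z_i$ is an admissible vector plus independent Gaussian noise of covariance at most $(20k+1)\Lambda^{-k}I\preceq I$, for some $k\ge k_0$.

With probability $|c_i|$, let $X=100\operatorname{sign}(c_i)Z_i$. These cases contribute a matrix $\Sigma_1\preceq5\cdot10^4p\,I\preceq I/2$ to $\mathbb EXX^T$. In each of them, $\|X\|<\sqrt D$ has conditional probability at most $e^{-D}$.

With the remaining probability $1-p$, let $X=((I-\Sigma_1)/(1-p))^{1/2}U$, where $U$ is uniform on $\{\pm1\}^D$. This vector is symmetric and has squared norm at least $D/2$.

So $X$ has the required mean, covariance and norm. Its skew function along $\theta_j$ is $t\mapsto\operatorname{sk}_{\theta_j}\tau(t/100)$, and (14) gives the main claim.

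Finally, a symmetric $F$ gives equal mass to an open half-space and its reflection. So it differs from $F_{\Theta_j}$ on one of the two by at least half the corresponding skew. An open half-space is an increasing union of open balls, which gives the last assertion. ∎

### 3.7 The square-sum condition is sharp

Fix $0<\epsilon\le1/2$ and $\kappa\ge1$. Discrepancy is unchanged by rescaling $X$. In studying vectors with $\operatorname{ecc}_{\epsilon/8}(X)\le\kappa$, we may therefore work in the class $\mathcal X$ defined by
$$\mathbb EXX^T\preceq\kappa I,\qquad\mathbb P[\|X\|<\sqrt D]\le\epsilon/8 .$$

**Lemma 7** *There is a family $\mathcal H$ of $(C/\epsilon)$-Lipschitz functions $\mathbb R^d\to[0,1]$, with $\log|\mathcal H|\le Cd\log(\kappa d/\epsilon)$, such that for all $\Theta$ and all $X\in\mathcal X$,*
$$\operatorname{disc}(\Theta,X)\le\max_{h\in\mathcal H}\int h\,d(\overline F-F_\Theta)+\epsilon/2 .$$
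*Each set $\{h>t\}$, $0\le t<1$, is defined by two polynomial inequalities of degree at most two.*

*Proof.* Let $S$ be the ball $B(a,r)$ or its complement, and correspondingly let $f(y)=\pm(r-\|y-a\|)$. The discrepancy is the supremum of $\overline F(S)-F_\Theta(S)$ over such $S$. Put $\Delta=c_2\epsilon$ and $L=1+4\sqrt{\kappa d/\epsilon}$. Let $h_S(y)$ be $\min\{f(y),L-\|y\|\}/\Delta$, truncated to $[0,1]$. Then $h_S\le\mathbb 1_S$, and the level sets of $h_S$ have the stated form.

A noncentral chi-square law is a Poisson mixture of central ones, and the densities of the $\chi_n$ laws are uniformly bounded by Stirling's formula. Hence $N(0,\sigma^2I_d)$ gives mass at most $C\Delta/\sigma$ to any spherical shell of width $\Delta$. Using Markov's inequality for the region $\|y\|>L-1$, we get
$$\overline F(S)-\int h_S\,d\overline F\le\frac\epsilon8+C\Delta+\frac{\kappa d}{(L-1)^2}\le\frac\epsilon4$$
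for small $c_2$. It therefore suffices to let $\mathcal H$ be an $\epsilon/8$-net of $\{h_S\}$ in the supremum norm.

To bound its size, write $f=\pm(b-g_a)$, where $b=r-\|a\|$ and $g_a(y)=\|y-a\|-\|a\|$. Only $\|y\|\le L$ matters, and there $|g_a|\le L$. So $b$ may be truncated to $[-L-1,L+1]$ without changing $h_S$. For $\|a\|\ge2L$ we have
$$0\le g_a(y)+\langle y,a\rangle/\|a\|\le L^2/\|a\| .$$
So $a$ may be shortened to length at most $CL^2/\epsilon^2$, at the cost of a small multiple of $\epsilon\Delta$ in $f$. Finally, $g_a$ is 2-Lipschitz in $a$. Discretize $(a,b)$ at a small multiple of $\epsilon^2$, and keep one $h_S$ from each occupied cell. ∎

**Theorem 8** *There is an absolute constant $C$ with the following property. Suppose that*
$$D\ge C\kappa\epsilon^{-4}d\log(\kappa d/\epsilon),\qquad \epsilon_j\ge\epsilon\ \text{ for all } j,\qquad W:=\sum_{j=1}^N\epsilon_j^2\ge CD .$$
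*Let $\Theta_1,\dots,\Theta_N$ be independent standard Gaussian $d\times D$ matrices. With probability at least $1-\exp(-\epsilon^2DW/(C\kappa))$, every $X$ with $\operatorname{ecc}_{\epsilon/8}(X)\le\kappa$ has $\operatorname{disc}(\Theta_j,X)\le\epsilon_j$ for some $j$.*

*Proof.* Fix $h_1,\dots,h_N\in\mathcal H$, and define
$$\Phi=\sup_{X\in\mathcal X}\sum_j\epsilon_j\int h_j\,d(\overline F-F_{\Theta_j}).$$
If some $X$ violates the conclusion, then Lemma 7 gives $\Phi\ge W/2$ for some choice of the $h_j$.

We first bound $\mathbb E\Phi$. Recall that $\overline F=\mathbb E_\Theta F_\Theta$. Replace the average over $X$ by a supremum over points, and symmetrize with independent random signs $s_j$. This gives
$$\mathbb E\Phi\le2\int_0^1\mathbb E\sup_{x\in\mathbb R^D}\sum_js_j\epsilon_j\mathbb 1\big(h_j(\Theta_jx/\sqrt D)>t\big)\,dt .$$
By Warren's (1968) bound, $2m$ quadratics in $D\le m$ variables have at most $(C'm/D)^D$ sign patterns. So, for fixed matrices and $t$, the subsets of $\{1,\dots,N\}$ picked out by the points $x$ form a class of VC dimension $O(D)$. For a class of VC dimension $v\ge1$, Dudley's entropy integral and Haussler's (1995) packing bound give
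$$\mathbb E\sup_S\sum_{j\in S}s_j\epsilon_j=O(\sqrt{vW}).$$
Here the packing bound is applied to the probability weights $\epsilon_j^2/W$. Thus $\mathbb E\Phi=O(\sqrt{DW})$, which is at most $W/4$ when $C$ is large.

Next, each $X\in\mathcal X$ satisfies $\mathbb E\|(\Theta-\Theta')X\|\le\sqrt\kappa\,\|\Theta-\Theta'\|_{HS}$. Hence $\Phi$ is an $O(\epsilon^{-1}\sqrt{\kappa W/D})$-Lipschitz function of the matrix entries. Gaussian concentration gives
$$\mathbb P[\Phi\ge W/2]\le\exp(-c_3\epsilon^2DW/\kappa).$$
There are $|\mathcal H|^N$ choices of the $h_j$, and $N\le W/\epsilon^2$. The assumption on $D$ makes $N\log|\mathcal H|$ at most $c_3\epsilon^2DW/(2\kappa)$. A union bound completes the proof. ∎

For $0<\delta\le1$, call a list of $N$ matrices *$(\epsilon,\delta,\kappa)$-universal* if, for every $X$ with $\operatorname{ecc}_{\epsilon/8}(X)\le\kappa$, fewer than $\delta N$ members have discrepancy above $\epsilon$. When $\delta=1$, this asks only for one accurate member.

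**Corollary 9** *Let $\kappa\ge2$ and $8e^{-D}\le\epsilon\le c$. For every $d$, an $(\epsilon,\delta,\kappa)$-universal list has length*
$$N\ge\frac{cD}{2\delta\epsilon^2}.$$
*Conversely, if $D\ge C\kappa\epsilon^{-4}\big(d\log(\kappa d/\epsilon)+\log(1/\delta)\big)$, then such lists exist for every $N\ge CD/(\delta\epsilon^2)$.*

*Proof.* Let $n=\lfloor cD/\epsilon^2\rfloor\ge cD/(2\epsilon^2)$. Apply Theorem 6 to a nonzero row from each of $\min(n,N)$ members of the list, skipping zero matrices. The resulting $X$ has $\operatorname{ecc}_{\epsilon/8}(X)\le2$. All the chosen members have discrepancy above $\epsilon$; for a zero matrix, the discrepancy is at least $1-e^{-D}$. Universality gives $\min(n,N)<\delta N\le N$, and so $n<\delta N$.

For the converse, draw a Gaussian list and let $n=\lceil\delta N\rceil$. There are at most $(e/\delta)^n$ sublists of length $n$. Apply Theorem 8 to each, with all tolerances equal to $\epsilon$. The probability that the list is not universal is at most $(e/\delta)^n\exp(-c_4\epsilon^4Dn/\kappa)<1$. ∎

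A procedure that selects its projection using $b$ fair bits is a list of length $2^b$. This proves (3).

## 4 Appendix: proof of Lemma 3

We push $Y$ along every $u_j$ at once, with random signs, and then project the push onto a convex set of permitted displacements. The proof shows that, for much of the weight, flipping the $j$th sign still moves the $j$th statistic.

**Setup.** Put $W=\sum a_j^2$. Taking traces in the hypothesis gives $W\le2D$.

Let $g$ be a standard normal variable, and let $v^2=\operatorname{Var}\psi(Tg)$. This is positive and continuous in $T$, and $Tv^2\to(2\pi)^{-1/2}\int\psi^2$ as $T\to\infty$. So $v\asymp T^{-1/2}$ for $T\ge1$. Define
$$\varphi_j=\frac{\psi(T\langle u_j,Y\rangle)-\mathbb E\psi(Tg)}{v},\qquad r_{jk}=\langle u_j,u_k\rangle,\qquad K_{jk}=\mathbb E\varphi_j\varphi_k .$$
Each $\varphi_j$ has mean zero and variance one, and $|\varphi_j|\le C\sqrt T$. Expanding in Hermite polynomials shows that $|K_{jk}|\le|r_{jk}|$.

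Choose $\beta\asymp T^{-3/2}$ with $\beta\le1/100$ and $\|\psi'\|_\infty T\beta\le v/4$. In the Hilbert space $L^2$ of $\mathbb R^D$-valued functions of $Y$, consider the closed convex set
$$\mathcal C=\{V:\ \mathbb EV=0,\ \ \mathbb EVV^T\preceq\beta^2I,\ \ \|V\|\le\beta\sqrt D\text{ a.s.}\}.$$
Let $\eta=c_5T^{-5/2}$, with $c_5$ small. For a uniformly random sign vector $s$, put
$$U_s=\eta\sum_js_ja_j\varphi_ju_j .$$
Let $V_s$ be the point of $\mathcal C$ nearest to $U_s$, and let $R_s=U_s-V_s$. Note that $\mathbb E_s\|U_s\|_{L^2}^2=\eta^2W$.

**The remainder is small.** Let $\Sigma_s=\mathbb E_YU_sU_s^T$, and let $\Pi$ project onto its eigenvectors with eigenvalue at most $\beta^2$. Let $\Omega$ be the event $\|U_s\|\le\beta\sqrt D/2$. The function $\Pi(U_s\mathbb 1_\Omega-\mathbb E_Y[U_s\mathbb 1_\Omega])$ belongs to $\mathcal C$. Comparing $U_s$ with it gives
$$\|R_s\|_{L^2}^2\le\operatorname{tr}\big((I-\Pi)\Sigma_s\big)+\mathbb E_Y\|U_s\|^2\mathbb 1_{\Omega^c}\le\frac{\operatorname{tr}\Sigma_s^2}{\beta^2}+\frac{4\,\mathbb E_Y\|U_s\|^4}{\beta^2D}.$$
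Averaging over $s$ leaves the three ways of pairing four signs. Thus
$$\mathbb E_s\operatorname{tr}\Sigma_s^2\le\eta^4\sum_{j,k}a_j^2a_k^2\big(r_{jk}^2+K_{jk}^2+r_{jk}^2K_{jk}^2\big)\le3\eta^4\sum_{j,k}a_j^2a_k^2r_{jk}^2\le6\eta^4W,$$
and, for each value of $Y$,
$$\mathbb E_s\|U_s\|^4\le3\eta^4\Big(\sum_ja_j^2\varphi_j^2\Big)^2\le C\eta^4T^2WD .$$
For small enough $c_5$, it follows that
$$\mathbb E_s\|R_s\|_{L^2}^2\le C\eta^4T^5W\le\eta^2W/64. \tag{15}$$

**Flipping one sign changes the remainder little.** Write $s^j$ for $s$ with its $j$th sign reversed. Projection onto a convex set satisfies $\langle V_s-V_{s^j},R_s-R_{s^j}\rangle_{L^2}\ge0$. Therefore
$$\|V_s-V_{s^j}\|_{L^2}\le2\eta a_j,\qquad\|R_s-R_{s^j}\|_{L^2}^2\le\langle R_s-R_{s^j},U_s-U_{s^j}\rangle_{L^2}.$$
Sum the second inequality over $j$, using $\sum_j(U_s-U_{s^j})=2U_s$. By Cauchy–Schwarz and (15),
$$\sum_j\mathbb E_s\|R_s-R_{s^j}\|_{L^2}^2\le4\,\mathbb E_s\langle R_s,U_s\rangle_{L^2}\le\eta^2W/2 .$$
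Let $G_j$ be the event that $\|R_s-R_{s^j}\|_{L^2}\le\eta a_j$. Markov's inequality gives
$$\sum_ja_j^2\,\mathbb P_s[G_j]\ge W/2. \tag{16}$$

**The statistic moves.** Put $b_j(s)=\mathbb E_Y\Psi(T\langle u_j,Y+V_s\rangle)$. Fix $s\in G_j$, and let $\Delta=V_s-V_{s^j}$ and $V^t=V_{s^j}+t\Delta$. Then
$$b_j(s)-b_j(s^j)=T\int_0^1\mathbb E_Y\big[\psi(T\langle u_j,Y+V^t\rangle)\langle u_j,\Delta\rangle\big]\,dt .$$
Since $V^t\in\mathcal C$, we have $\mathbb E_Y\langle u_j,V^t\rangle^2\le\beta^2$. Deleting $V^t$ from the right side therefore changes it by at most
$$T^2\|\psi'\|_\infty\,\beta\cdot2\eta a_j\le Tv\eta a_j/2 .$$
What remains equals $Tv\,\mathbb E_Y[\varphi_j\langle u_j,\Delta\rangle]$, because $\mathbb E_Y\Delta=0$. Substituting
$$\Delta=2\eta s_ja_j\varphi_ju_j-(R_s-R_{s^j})$$
shows that this has absolute value at least $Tv\eta a_j$. Hence $|b_j(s)-b_j(s^j)|\ge Tv\eta a_j/2$.

The event $G_j$ is invariant under $s\mapsto s^j$. So $|b_j(s)|\ge Tv\eta a_j/4$ for at least half of the sign vectors in $G_j$. By (16), there is one $s$ for which the indices satisfying this inequality carry at least $W/4$ of $\sum a_j^2$. Since $Tv\eta\asymp T^{-2}$, the function $V=V_s$ proves the lemma. ∎
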